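# The exact Landauer cost of learning Markov chains in context

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on Markov chains predict from either 1-point or 2-point statistics. One of their circuits, an encoder–pool–decoder, has been proposed as a template for physical learners. We determine what these computations must cost. We consider every learner that reads a stationary chain once, one state at a time, with unrestricted memory, and we measure its Landauer work. The number of states is fixed and transition probabilities are bounded away from zero.

As the context length $N$ grows, we find the exact trade-off between work and prediction loss for affine families of chains with a continuous prior. We also find the exact trade-off between work and the error exponents for recognizing one of finitely many chains, when abstention is allowed. Both are variational formulas over a single noisy channel. Both are attained by an encoder–pool–decoder that sees the previous state through that channel.

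It follows that work $o(N)$ buys, to leading order, only the information in the 1-point counts. When the whole transition matrix is unknown, Bayes-optimal generalization costs, to leading order, the entire entropy of the context. For $N^\alpha$ random training chains on at least three states, we also find the exponent of the work needed for near-optimal training loss. It has two thresholds in $\alpha$.

## I. Introduction

A system learns in context when its fixed dynamics extract the rule behind an input sequence. Markov chains are a standard setting for studying this ability [1–5]. Gibson, Cui and Reddy [1] traced the circuits behind four strategies that a transformer adopts there. The network either estimates the chain or recognizes it from training, and it uses either state frequencies (1-point statistics) or neighboring pairs (2-point statistics).

One of these circuits, the *task recognition head*, embeds each pair, pools the embeddings into a task vector, and decodes that vector. It can both memorize and generalize. The authors of [1] suggest that chemical or neural systems could implement the same motif, and in-context learning has since been studied in a transistor circuit [6].

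This proposal raises questions that concern every architecture. What separates 1-point from 2-point learning, given that both need only a few counters? What lies between the two? Could a different mechanism do better than pooling?

We answer these questions for the resource that limits every physical learner, the work needed to process information [7–9]. Counting states is reversible. Counting pairs requires holding each state until its successor arrives and then erasing it. We show that no use of memory avoids this cost, and we compute the least work for each level of accuracy.

## II. Background

**Data.** Fix $C\ge2$ and $0<\kappa<1/C$. Let $\mathcal T_\kappa$ be the set of column-stochastic $C\times C$ matrices with all entries at least $\kappa$. A chain $T\in\mathcal T_\kappa$ has stationary distribution $p$ and entropy rate $h(T)=\sum_\mu p_\mu H(Te_\mu)$. Here $e_\mu$ is a one-hot vector and $H$ is entropy in nats.

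A chain is drawn from an ensemble and generates a stationary sequence $s_1,\dots,s_{N+1}$.

**Learners.** A learner has a memory $m_i$ in a finite set of any size. The initial memory $m_0$ may be random, and is independent of the data. When $s_i$ arrives, the learner draws $m_i$ from a kernel $U_i(\cdot\mid m_{i-1},s_i)$. Its output is a function of $(m_N,s_N)$.

The learner may depend on $N$ and on the ensemble, but not on the chain that was drawn. Any finite-precision recurrent network is a learner, as is a transformer run with a key–value cache. The *excess loss* of a prediction $\hat\pi$ is
$$\mathcal E=\mathbb E\,D(Te_{s_N}\,\|\,\hat\pi),$$
where $D$ is the Kullback–Leibler divergence. This is the cross-entropy loss on $s_{N+1}$ minus the mean entropy rate.

**Work.** The *Landauer cost* of a learner, in units of the thermal energy, is
$$Q=\sum_{i=1}^{N}\big[H(m_{i-1}|s_i)-H(m_i|s_i)\big]+\big[H(m_N|s_N)-H(m_0)\big].\tag{1}$$
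Each term in the sum is the minimal average work of one update, with the current state available as a control [7, 9]. The last bracket resets the memory. Regrouping and using stationarity gives
$$Q=\sum_{i<N}\big[I(m_i;s_i)-I(m_i;s_{i+1})\big]=\sum_{i<N}\big[H(s_{i+1}|m_i)-H(s_i|m_i)\big].\tag{2}$$
This is the nonpredictive information of Still, Sivak, Bell and Crooks [10], who proved that it is a lower bound on the work dissipated by a driven system.

We write $Q_T$ and $\mathcal E_T$ for the cost and excess loss at a fixed chain. Two facts follow from (1).

- The difference $Q-\mathbb E\,Q_T$ equals $\sum_i[I(T;m_{i-1}|s_i)-I(T;m_i|s_i)]+I(T;m_N|s_N)$. By data processing, $Q\ge\mathbb E\,Q_T$. Data processing in (2) also gives $Q_T\ge0$.
- If $m_0$ is constant and each update is deterministic and invertible given $s_i$, then $Q\le H(m_N)$. Counting states therefore costs $O(\log N)$.

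**Earlier work.** Goldt and Seifert [11] bound the information acquired in learning by its thermodynamic cost. A context carries only $O(\log N)$ nats about $T$, so bounds of that type cannot give a cost linear in $N$. The continuous-time analogue of (2) is the learning rate of [12], whose relation to sensing accuracy was questioned in [13].

For a two-state receptor, the occupancy estimator of Berg and Purcell [14] has twice the variance of maximum likelihood [15]. Energy–accuracy trade-offs are known for classes of receptor and readout networks [16–19]. To our knowledge, the optimal trade-off over all learners was not known, even for two states.

Several of our ingredients have precedents. Entropy accounting limits how well a reversible automaton can remember its last input [20]. Optimizing over a noisy channel is familiar from the information bottleneck [21] and from inference under communication constraints [22–24]. Our recognition test resembles Han's [23], and our estimator is a form of least squares for aggregate Markov data [25].

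## III. Summary of Contributions

First, we bound the evidence that any learner can collect in terms of the same distribution that determines its cost (Theorem 1). The bound holds at every $N$.

Second, we show that an encoder–pool–decoder attains this bound asymptotically. This gives the exact trade-off between work and generalization loss (Theorem 2), with 1-point and 2-point learning as its endpoints. We solve the trade-off in closed form in two cases.

Third, we find the exact trade-off between work and the reliability of task recognition (Theorem 3). The same circuit is optimal.

Finally, we determine how the necessary work scales with the number of training chains (Theorem 4).

The Supplementary Information contains complete proofs.

## IV. Results

### A. Probes and the pooling circuit

A *probe* is a channel $W(z|\mu)$ from states to a finite set of symbols. If the input has law $p$, each symbol $z$ has a probability $w_z$ and a posterior $u_z$ on the input. A probe thus defines a law $\nu=\sum_z w_z\delta_{u_z}$ on the probability simplex, with mean $p$. Conversely, every finitely supported law with mean $p$ comes from the probe $W(z|\mu)=w_zu_z(\mu)/p_\mu$.

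Let $\mathcal P(p)$ be the set of all laws on the simplex with mean $p$, and let $\langle\cdot\rangle_\nu$ denote the average over $u\sim\nu$.

The *pooling circuit* draws $z_i\sim W(\cdot|s_i)$ and keeps $z_i$ for one step. It accumulates the task vector $\varphi=(X_z,Y_z)_z$, where
$$X_z=\sum_i \mathbf 1\{z_i=z\}\,e_{s_i},\qquad Y_z=\sum_i \mathbf 1\{z_{i-1}=z\}\,e_{s_i}.\tag{3}$$
A decoder then acts on $\varphi$ and $s_N$. The probe is chosen from a short initial segment of the context (Appendix III).

The *perfect probe* $z=s$ gives the task recognition head of [1] with one-hot pair embeddings. The *blank probe*, whose output is constant, gives 1-point pooling.

Three functions of a posterior $u$ govern the problem. The first measures work:
$$q_T(u)=H(Tu)-H(u).$$
The second measures evidence for $T$ against another chain $T'$:
$$B_{T,T'}(u)=\max_{f\in\mathbb R^C}\Big[f\cdot Tu-\sum_\mu u_\mu\log\sum_\tau T'_{\tau\mu}e^{f_\tau}\Big].\tag{4}$$

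The third measures Fisher information. An *affine family* is an injective affine map $\theta\mapsto T(\theta)\in\mathcal T_\kappa$, defined on a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The *full family* is all of $\mathcal T_\kappa$, with $d=C(C-1)$. Let $G(u)$ be the $C\times d$ matrix with columns $(\partial T/\partial\theta_a)u$, and put
$$\Sigma_\theta(u)=\operatorname{diag}(Tu)-T\operatorname{diag}(u)T^\top,\qquad J_\theta(u)=G(u)^\top\Sigma_\theta(u)^{+}G(u),$$
where $+$ denotes the pseudoinverse. The Fisher information rate of the complete sequence is $J^*_\theta=\sum_\mu p_\mu J_\theta(e_\mu)$, which is positive definite.

### B. No learner outperforms a probe

Write $F_\theta(X)$ for the Fisher information matrix of a random variable $X$.

**Theorem 1.** *Fix $N\ge2$, a learner and a chain $T\in\mathcal T_\kappa$. There is a law $\nu\in\mathcal P(p)$ such that*
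$$Q_T=(N-1)\langle q_T\rangle_\nu,$$
*and the following hold.*

*(a) For every $T'\in\mathcal T_\kappa$, the laws $P_T$ and $P_{T'}$ of $(m_N,s_N)$ satisfy*
$$D(P_T\|P_{T'})\le D(p\|p')+(N-1)\langle B_{T,T'}\rangle_\nu .$$

*(b) If $T=T(\theta)$ belongs to an affine family, then for every $n\le N$,*
$$F_\theta(m_n,s_n)\preceq F_\theta(s_1)+(N-1)\langle J_\theta\rangle_\nu .$$

The law $\nu$ describes what the memory knows about the current state, at a uniformly chosen time. Anything else the learner stores or computes enters the bounds only through $\nu$.

### C. The price of generalization

For a price $\lambda\ge0$ per unit of work, define
$$\Phi_\lambda(\theta)=\min_{\nu\in\mathcal P(p)}\Big[\tfrac12\operatorname{tr}\big(J^*_\theta\langle J_\theta\rangle_\nu^{-1}\big)+\lambda\langle q_{T(\theta)}\rangle_\nu\Big].\tag{5}$$
The trace is taken to be infinite when $\langle J_\theta\rangle_\nu$ is singular.

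**Theorem 2.** *Let the chain be drawn from an affine family, under a prior $\Pi$ with a continuous density on $\Theta$. For every $\lambda\ge0$,*
$$\lim_{N\to\infty}\ \inf_{\text{learners}}\Big[N\mathcal E+\lambda\frac QN\Big]=\int\Phi_\lambda\,d\Pi .$$
*Pooling circuits attain this limit.*

Choosing between two learners with a stored coin averages both $\mathcal E$ and $Q$. The achievable pairs $(Q/N,\,N\mathcal E)$ therefore form a convex set, and Theorem 2 determines its limiting lower boundary. The theorem covers the Dirichlet ensemble of [1], conditioned on all entries being at least $\kappa$. At $\lambda=0$ it gives the Bayes-optimal value $N\mathcal E\to d/2$.

**Corollary 1.** *Under the assumptions of Theorem 2:*

*(a) If $Q=o(N)$, then*
$$\liminf N\mathcal E\ge\int\tfrac12\operatorname{tr}\big(J^*_\theta J_\theta(p)^{-1}\big)\,d\Pi .$$
*When $J_\theta(p)$ is invertible throughout $\Theta$, the blank probe attains this value with $Q=o(N)$.*

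*(b) In the full family, if $N\mathcal E\to d/2$, then*
$$\liminf Q/N\ge\int h(T)\,d\Pi .$$
*The perfect probe attains both limits.*

Part (a) gives 1-point statistics a meaning that is independent of architecture: they are what can be learned at vanishing work per step. Part (b) says that a Bayes-optimal learner can do no better, to leading order, than to record the whole context and then erase it. This holds although the context contains only $O(\log N)$ nats about the chain.

### D. Two solvable cases

**A two-state receptor.** Let state 1 be unbound and state 2 bound. The binding probability $a=T_{21}$ is unknown and the unbinding probability $b=T_{12}$ is known. Define the efficiency $\eta=\langle J\rangle_\nu/J^*$, so that the loss term in (5) is $1/(2\eta)$.

**Proposition 1.** *The blank probe has efficiency $(1-a)/(2-a-b)$. At $a=b$, the least cost $\langle q\rangle_\nu$ that gives efficiency $\eta\in[\frac12,1]$ is*
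$$\psi(x)-\psi\big((1-2a)x\big),\qquad x=\sqrt{2\eta-1},$$
*where $\psi(x)=\log2-H\big(\tfrac{1+x}2,\tfrac{1-x}2\big)$.*

For slow switching, the blank probe has efficiency close to $1/2$, which is the Berg–Purcell factor. By Corollary 1(a), no readout improves on it at vanishing work per step.

At $a=b$ there are $a/2$ binding events per step. As $a\to0$, the least work per binding event for efficiency $\eta<1$ tends to
$$4x\operatorname{artanh}x,\qquad x=\sqrt{2\eta-1}.$$

**The full family at the uniform chain.** Let $\bar u$ be the uniform distribution, and put $u_x=xe_1+(1-x)\bar u$ and $x_c=(C-2)/(C-1)$.

**Proposition 2.** *Let $C\ge3$, and consider the full family at the chain whose entries all equal $1/C$. For $0<\eta\le1$, the least cost at which the loss term in (5) is at most $\frac{C-1}2+\frac{(C-1)^2}{2\eta}$ is*
$$\begin{cases}\eta\,\dfrac{(C-1)^2\log(C-1)}{C(C-2)},&\eta\le x_c^2,\\[2mm] D(u_{\sqrt\eta}\,\|\,\bar u),&\eta\ge x_c^2.\end{cases}$$
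*Every posterior of an optimal probe is either uniform or gives one state probability at least $1-1/C$.*

Here the trade-off is that of a mean-field Potts model, and its linear part is a region of phase coexistence. At this chain a weak reading of the previous state is never optimal. For $C=10$, an optimal probe either ignores a state or reads it with at least 90% accuracy.

### E. The price of task recognition

Fix distinct chains $T_1,\dots,T_K\in\mathcal T_\kappa$. The learner now names a chain or abstains. Costs $c_k$ and exponents $r_{kj}$ are *achievable* if some sequence of learners satisfies, for all $k$ and all $j\ne k$,
$$P_{T_k}(\text{output }k)\to1,\qquad \limsup Q_{T_k}/N\le c_k,\qquad P_{T_j}(\text{output }k)\le e^{-Nr_{kj}+o(N)} .$$

**Theorem 3.** *The numbers $(c_k,r_{kj})$ are achievable if and only if, for each $k$, some $\nu_k\in\mathcal P(p_k)$ satisfies*
$$\langle q_{T_k}\rangle_{\nu_k}\le c_k\qquad\text{and}\qquad\langle B_{T_k,T_j}\rangle_{\nu_k}\ge r_{kj}\quad\text{for all }j\ne k.$$
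*Pooling circuits attain every achievable point.*

The blank probe costs nothing per step. Its exponent is the Donsker–Varadhan rate for seeing frequencies $p_k$ under $T_j$. The perfect probe costs $h(T_k)$ per step, and its exponent is the full relative entropy rate. These are the counterparts of the 1-Mem and 2-Mem strategies of [1].

### F. Two thresholds in data diversity

Draw a set $\mathcal S$ of $K$ chains independently and uniformly from $\mathcal T_\kappa$. Let the ensemble be uniform on $\mathcal S$, and allow the learner to depend on $\mathcal S$. Let $Q^*(N,K)$ be the infimum of $\mathbb E_{\mathcal S}Q$ subject to $\mathbb E_{\mathcal S}\mathcal E\le(\log N)^2/N$.

**Theorem 4.** *Let $C\ge3$ and $K=\lceil N^\alpha\rceil$ with $\alpha>0$. Then $1+Q^*=N^{\omega+o(1)}$, where*
$$\omega=\begin{cases}0,&\alpha\le\frac{C-1}2,\\[1mm] \dfrac{2\alpha-(C-1)}{(C-1)^2},&\frac{C-1}2\le\alpha\le\frac{C(C-1)}2,\\[2mm] 1,&\alpha\ge\frac{C(C-1)}2 .\end{cases}$$

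Below the first threshold, 1-point counts identify almost every chain. Between the thresholds, a vanishing fraction of the pairs completes the identification. Above the second, knowing $\mathcal S$ no longer lowers the exponent of the work.

## V. Discussion

The division between 1-point and 2-point strategies observed in [1] reflects a constraint on every sequential learner. One side needs vanishing work per step, and the other needs work in proportion to the data it uses. The encoder–pool–decoder motif is asymptotically optimal along the whole trade-off between them, both for generalization and for recognition. The optimal circuits differ in how accurately, and how often, they read the previous state.

The results have three main limits.

- The learner sees each state once and does not act on the source. A context supplied on a tape that can be reread could be processed reversibly [8].
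- The cost $Q$ is the ideal, quasi-static work. Finite speed and real hardware add to it.
- The asymptotics keep $C$ and $\kappa$ fixed, and describe optimal learners rather than training. In particular, the thresholds of Theorem 4 are not the kinetic and capacity thresholds $K_1^*$ and $K_2^*$ of [1].

Whether training under an energy penalty finds the optimal probes remains open.

---

# Supplementary Information

## I. Notation and standard facts

Constants $c$ may change from line to line. They depend only on $C$, $\kappa$, the family and $\lambda$. The symbol $o(1)$ refers to $N\to\infty$. The symbol $o_\delta(1)$ denotes a quantity that vanishes as $\delta\to0$, uniformly in $N$. Vector norms $|\cdot|$ are Euclidean and matrix norms are Frobenius.

**Mixing.** Each $T\in\mathcal T_\kappa$ equals $\kappa\mathbf 1\mathbf 1^\top+(1-C\kappa)T_0$ for a stochastic matrix $T_0$. After $\ell$ steps, any initial law is therefore within $(1-C\kappa)^\ell$ of $p$ in total variation.

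Convexity and data processing give $D(Tu\|p)\le(1-C\kappa)D(u\|p)$. Hence, for $\nu\in\mathcal P(p)$,
$$\langle q_T\rangle_\nu=\big\langle D(u\|p)-D(Tu\|p)\big\rangle_\nu\ge C\kappa\,\langle D(u\|p)\rangle_\nu\ge0.\tag{6}$$

We use four published results.

1. **Concentration** [26]. Average a function of $(s_i,s_{i+1})$ or of $(s_i,z_i)$, bounded by 1, over $n$ steps from any initial state. The average deviates from its stationary mean by more than $t$ with probability at most $ce^{-nt^2/c}$.
2. **Continuity of conditional entropy** [27]. If $X$ takes $C$ values, then $H(X|Y)$ is uniformly continuous in the joint law, in total variation. The modulus depends only on $C$.
3. **Van Trees inequality** [28]. Let $\theta$ have a smooth, compactly supported density $\rho$ with finite Fisher matrix $F(\rho)$. In a smooth model on a finite set, every estimator satisfies
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq\Big(\int F_\theta\,\rho\,d\theta+F(\rho)\Big)^{-1}.$$
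4. **Information projection** [29]. If $\hat t$ minimizes $D(\cdot\|\hat\pi)$ over a compact convex set of distributions, then $D(t\|\hat\pi)\ge D(t\|\hat t)$ for every $t$ in that set.

**Regularity.** The matrix $\Sigma_\theta(e_\mu)$ is the covariance of the next one-hot state given $\mu$, and $\Sigma_\theta(u)=\sum_\mu u_\mu\Sigma_\theta(e_\mu)$. So $\Sigma_\theta(u)$ annihilates constants and is at least $\kappa$ on zero-sum vectors. It follows that $J_\theta(u)$ is continuous, and is Lipschitz in $\theta$ uniformly in $u$. The same holds for $q_{T(\theta)}(u)$.

If $\dot T$ is the derivative of $T$ in a direction $y\in\mathbb R^d$, then $\dot Tu$ sums to zero, and
$$y^\top J_\theta(u)y=\max_f\big[2f\cdot\dot Tu-f^\top\Sigma_\theta(u)f\big].\tag{7}$$

In (4) we may assume $\max_\tau f_\tau=0$. The bracket is then at most $\kappa\min_\tau f_\tau+\log(1/\kappa)$, and it vanishes at $f=0$. The maximum may thus be taken over a fixed compact set, so it is attained and $B_{T,T'}$ is continuous.

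The set $\mathcal P(p)$ is weakly compact. By Carathéodory's theorem, any $\nu\in\mathcal P(p)$ can be replaced by a finitely supported law with the same mean and the same averages of finitely many continuous functions.

The objective in (5) is lower semicontinuous in $(\theta,\nu)$. So the minimum is attained by a probe, and $\Phi_\lambda$ is lower semicontinuous. Using one optimal probe at nearby parameters shows that $\Phi_\lambda$ is also upper semicontinuous, hence continuous. The perfect probe gives
$$\Phi_\lambda\le d/2+\lambda h(T).\tag{8}$$

## II. Proof of Theorem 1

Let $u$ be the law of $s_i$ given $m_i$, under $T$. It is a random point of the simplex with mean $p$. Given $s_i$, the state $s_{i+1}$ is independent of $m_i$. So the law of $s_{i+1}$ given $m_i$ is $Tu$.

Let $\nu$ be the law of $u$ when $i$ is uniform on $\{1,\dots,N-1\}$. Equation (2) gives $Q_T=(N-1)\langle q_T\rangle_\nu$. Every sequence has positive probability under every chain, so the supports below do not depend on the chain.

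**Part (a).** Let $u'$ be the corresponding posterior under $T'$, and let $D_i$ be the divergence between the two laws of $(m_i,s_i)$. The pair $(m_{i+1},s_{i+1})$ is produced from $(m_i,s_{i+1})$ by a kernel that does not depend on the chain. Data processing and the chain rule give
$$D_{i+1}-D_i\le\mathbb E_T\big[D(Tu\|T'u')-D(u\|u')\big].$$

Put $f=\log(Tu/T'u')$ coordinatewise, and $g_\mu=\sum_\tau T'_{\tau\mu}e^{f_\tau}$. Then $\sum_\mu u'_\mu g_\mu=1$. Nonnegativity of the divergence from $u$ to $(u'_\mu g_\mu)_\mu$ gives $\sum_\mu u_\mu\log g_\mu\le D(u\|u')$. By (4),
$$D(Tu\|T'u')=f\cdot Tu\le B_{T,T'}(u)+D(u\|u').$$
Summing over $i$ proves (a), since $D_1=D(p\|p')$.

**Part (b).** Let a dot denote the derivative in a direction $y$, and put $v=Tu$. The same two principles, applied to Fisher information, give
$$y^\top\big[F_\theta(m_{i+1},s_{i+1})-F_\theta(m_i,s_i)\big]y\le\mathbb E_T\Big[\sum_\tau\frac{\dot v_\tau^2}{v_\tau}-\sum_\mu\frac{\dot u_\mu^2}{u_\mu}\Big].$$
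Coordinates with $u_\mu=0$ also have $\dot u_\mu=0$, and are omitted.

Put $f=\dot v/v$ and $g=T^\top f$. Since $\dot v=\dot Tu+T\dot u$,
$$\sum_\tau\frac{\dot v_\tau^2}{v_\tau}=2f\cdot\dot v-f^\top\operatorname{diag}(v)f=\big[2f\cdot\dot Tu-f^\top\Sigma_\theta(u)f\big]+\sum_\mu\big[2g_\mu\dot u_\mu-u_\mu g_\mu^2\big].$$
By (7), the first bracket is at most $y^\top J_\theta(u)y$. The last sum is at most $\sum_\mu\dot u_\mu^2/u_\mu$. Each step therefore adds at most $\mathbb E_TJ_\theta(u)$, which is positive semidefinite. Summing proves (b), since $F_\theta(m_1,s_1)=F_\theta(s_1)$. ∎

## III. The cost of the pooling circuit

Fix finitely many reference chains $T_j$. Give each a probe $W_j$, with posterior law $\nu_j\in\mathcal P(p_j)$.

The circuit first stores a *pilot*, consisting of the first $n_0=\lceil\sqrt N\rceil$ states. It chooses the label $j$ for which $T_j$ is closest to the pilot's empirical transition matrix. (Use uniform columns for states with no observed transition.) It then accumulates (3) over the rest of the context, using $W_j$.

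Each counter starts at an independent uniform value in $\{1,\dots,L\}$, where $L=\lceil N^{1/4}\rceil$. These offsets are not stored separately. They prevent the counters from revealing the latest state. After the pilot, the memory is $m_i=(\text{pilot},\varphi_i,z_i)$.

**Lemma 1.** *Suppose that, under the ensemble, $\|T-T_j\|\le\delta$ with probability $1-o(1)$. Then*
$$Q/N=\mathbb E_j\langle q_{T_j}\rangle_{\nu_j}+o_\delta(1)+o(1).$$
*The term $o_\delta(1)$ does not depend on the probes, and is absent if $\delta=0$.*

*Proof.* Let $\ell=\lceil(\log N)^2\rceil$ and $i>n_0+\ell$. We modify the joint law of $(\text{pilot},\varphi_i,z_i,s_i,s_{i+1})$ in three steps.

1. Replace $\varphi_i$ by $\varphi_{i-\ell}$. Given the chain, all states and all probe outputs, these vectors are uniform on two cubes of side $L$. The cubes differ by a shift of $\ell^1$-norm at most $2\ell$. The change in total variation is at most $2\ell/L$.
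2. Draw $s_i$ afresh from $p$, and then $z_i$ and $s_{i+1}$ from $W_j$ and $T$. By mixing, the change is at most $(1-C\kappa)^\ell$.
3. Use $p_j$ and $T_j$ in place of $p$ and $T$ in step 2. The change is at most $c\delta+o(1)$.

Under the final law, $H(s_{i+1}|m_i)-H(s_i|m_i)=\mathbb E_j\langle q_{T_j}\rangle_{\nu_j}$. Continuity of conditional entropy transfers this to the true law, with the stated error. Each of the remaining $O(\sqrt N)$ terms of (2) is at most $\log C$ in absolute value. ∎

## IV. Generalization

### A. Lower bound in Theorem 2

Fix a small $\delta$. First take a smooth prior $\rho$ with finite Fisher information, supported in the interior of $\Theta$ and within distance $\delta$ of a point $\theta_0\in\Theta$. Fix a learner. Let $\nu_\theta$ be the law constructed in Appendix II, and put $\bar\nu=\int\nu_\theta\,\rho\,d\theta$. The mean of $\bar\nu$ is within $c\delta$ of $p(\theta_0)$.

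**From prediction to estimation.** On the event $s_N=\mu$, project $\hat\pi$ onto the convex set
$$\{T(\theta)e_\mu:\ \theta\in\Theta,\ |\theta-\theta_0|\le\delta\}.$$
Write the projection as $T(\hat\theta)e_\mu$. The projection inequality and Taylor's theorem give
$$D\big(T(\theta)e_\mu\|\hat\pi\big)\ge\tfrac{1-c\delta}2\,(\hat\theta-\theta)^\top J_{\theta_0}(e_\mu)(\hat\theta-\theta).\tag{9}$$

**Conditioning on the last state.** Choose a fixed $\ell$ such that $(T^\ell)_{\mu\tau}\le(1+\delta)p_\mu$ for all chains and states. Put $n=N-\ell$. By Bayes' rule, $P_\theta(s_n=\tau\mid s_N=\mu)\le(1+\delta)p_\tau$.

Given $s_N=\mu$, the memory $m_N$ is produced from $(m_n,s_n,\dots,s_{N-1})$ by a kernel independent of $\theta$. The conditional law of this tuple is
$$P_\theta(s_n,\dots,s_{N-1}\mid s_N=\mu)\,P_\theta(m_n\mid s_n).$$
The Fisher information of the first factor is at most $c_\ell\mathrm{Id}$, for a constant $c_\ell$. By the chain rule,
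$$F_\theta(m_N\mid s_N=\mu)\preceq c_\ell\mathrm{Id}+(1+\delta)\sum_\tau p_\tau F_\theta(m_n\mid s_n=\tau)\preceq c_\ell\mathrm{Id}+(1+\delta)F_\theta(m_n,s_n).$$
Apply Theorem 1(b) and the Lipschitz continuity of $J_\theta$. For large $N$, uniformly over learners,
$$\int F_\theta(m_N\mid s_N=\mu)\,\rho\,d\theta+F(\rho)\preceq N\big(\langle J_{\theta_0}\rangle_{\bar\nu}+c\delta\,\mathrm{Id}\big).$$

**The local bound.** Apply the van Trees inequality, with prior $\rho$, to each conditional model. Insert the result in (9), and sum over $\mu$ using $p_\mu(\theta)\ge(1-c\delta)p_\mu(\theta_0)$. Together with the formula for $Q_T$ in Theorem 1, this gives
$$\int\Big[N\mathcal E_T+\lambda\frac{Q_T}N\Big]\rho\,d\theta\ \ge\ \tfrac{1-c\delta}2\operatorname{tr}\Big(J^*_{\theta_0}\big(\langle J_{\theta_0}\rangle_{\bar\nu}+c\delta\,\mathrm{Id}\big)^{-1}\Big)+\lambda\langle q_{T(\theta_0)}\rangle_{\bar\nu}-c\delta .$$

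The right side is at least $\Phi_\lambda(\theta_0)-o_\delta(1)$, uniformly in $\theta_0$ and $\bar\nu$. If it were not, we could let $\delta\to0$ along a sequence of counterexamples for which $\theta_0$ and $\bar\nu$ converge. The mean of the limiting law would be the stationary distribution of the limiting chain. Lower semicontinuity of the objective and continuity of $\Phi_\lambda$ would then contradict (5).

**General priors.** The density of $\Pi$ dominates a finite weighted sum of such densities $\rho$, with total weight at least $1-\delta$. To construct the sum, tile most of the interior of $\Theta$ by small cubes and place a nearly constant smooth bump in each.

Since $\mathcal E_T\ge0$, $Q_T\ge0$ and $Q\ge\mathbb E\,Q_T$, the local bounds add up to
$$\liminf_{N\to\infty}\ \inf_{\text{learners}}\big[N\mathcal E+\lambda Q/N\big]\ge\int\Phi_\lambda\,d\Pi-o_\delta(1).$$
Let $\delta\to0$.

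### B. Upper bound in Theorem 2

Take a finite $\delta$-net $\{\theta_j\}$ of $\Theta$ and put $T_j=T(\theta_j)$. At each point choose an optimal probe, with law $\nu_j$, and write $J_j=\langle J_{\theta_j}\rangle_{\nu_j}$. By (6) and (8), the matrices $J_j^{-1}$ are bounded uniformly in $j$ and $\delta$.

Run the circuit of Appendix III. By concentration, $|\theta-\theta_j|\le c\delta$ except with probability $o(1/N)$, uniformly in $\theta$. Lemma 1 gives the cost, so it remains to bound the loss.

**The decoder.** Define the uniformly bounded matrices
$$A_z=J_j^{-1}G(u_z)^\top\Sigma_{\theta_j}(u_z)^+ .$$
They satisfy
$$\sum_zw_zA_zG(u_z)=\mathrm{Id},\qquad\sum_zw_zA_z\Sigma_{\theta_j}(u_z)A_z^\top=J_j^{-1}.\tag{10}$$
Extend $T(\cdot)$ affinely to $\mathbb R^d$, and let $\hat\theta$ solve the linear equation
$$\sum_zA_z\big(Y_z-T(\hat\theta)X_z\big)=0 .$$
Predict $T(\hat\theta)e_{s_N}$ if the solution is unique and all entries of $T(\hat\theta)$ are at least $\kappa/2$. Otherwise predict uniformly. The loss never exceeds $\log(2/\kappa)$, so events of probability $o(1/N)$ can be ignored.

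**Its error.** Condition on $\theta$ and on a successful pilot. The estimating equation can be written as
$$M(\hat\theta-\theta)=\frac1N\sum_{i=n_0+1}^{N-1}A_{z_i}\big(e_{s_{i+1}}-T(\theta)e_{s_i}\big)+O(L/N),\qquad M=\frac1N\sum_zA_zG(X_z).$$
By (10) and concentration, $\|M-\mathrm{Id}\|\le c\delta$ except with probability $o(1/N)$.

The summands on the right are bounded martingale differences. Azuma's inequality therefore gives $|\hat\theta-\theta|\le\delta$, again except with probability $o(1/N)$. By (10) and mixing, the sum has covariance $N\big(J_j^{-1}+O(\delta)+o(1)\big)$.

Deleting the last $\lceil(\log N)^2\rceil$ summands changes the right side by $o(N^{-1/2})$. The term $O(L/N)$ is also $o(N^{-1/2})$. Given the remaining summands, the law of $s_N$ is $p+o(1)$, uniformly.

Taylor's theorem bounds the loss by $\frac{1+c\delta}2(\hat\theta-\theta)^\top J_{\theta_j}(e_{s_N})(\hat\theta-\theta)$. Taking expectations,
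$$N\mathcal E\le\mathbb E_j\,\tfrac12\operatorname{tr}\big(J^*_{\theta_j}J_j^{-1}\big)+c\delta+o(1).$$
Adding the cost from Lemma 1 and using the continuity of $\Phi_\lambda$,
$$N\mathcal E+\lambda Q/N\le\int\Phi_\lambda\,d\Pi+o_\delta(1)+o(1).$$
Let $\delta\to0$ slowly as $N\to\infty$. ∎

### C. Proof of Corollary 1

The loss and cost estimates in Section B need only that $J_j^{-1}$ be uniformly bounded. Applying them to the blank and perfect probes proves both claims of attainment.

**Part (a).** If $Q=o(N)$, Theorem 2 gives $\liminf N\mathcal E\ge\int\Phi_\lambda\,d\Pi$ for every $\lambda$.

Let $\lambda\to\infty$ at fixed $\theta$. If $\Phi_\lambda(\theta)$ stays bounded, (6) forces the minimizers to converge to the point mass at $p$. By lower semicontinuity, $\lim_\lambda\Phi_\lambda(\theta)\ge\frac12\operatorname{tr}(J^*_\theta J_\theta(p)^{-1})$. This also holds if $\Phi_\lambda(\theta)$ is unbounded. Monotone convergence finishes the proof.

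**Part (b).** By (7), $J(u)$ is convex in $u$. Hence $J(u)\preceq\sum_\mu u_\mu J(e_\mu)$ and $\langle J\rangle_\nu\preceq J^*$. The loss term in (5) is therefore at least $d/2$, with equality only when $\langle J\rangle_\nu=J^*$.

Let $\nu_\lambda$ be minimizers, and let $\nu$ be any limit point as $\lambda\to0$. By (8), $\langle J\rangle_\nu=J^*$. So $J(u)=\sum_\mu u_\mu J(e_\mu)$ for $\nu$-almost every $u$.

The left side has rank at most $C-1$. In the full family, the right side has rank $(C-1)|\operatorname{supp}u|$. Thus $\nu$ is supported on vertices, and $\langle q_T\rangle_\nu=h(T)$. It follows that
$$(\Phi_\lambda-d/2)/\lambda\ \ge\ \langle q_T\rangle_{\nu_\lambda}\longrightarrow h(T).$$
If $N\mathcal E\to d/2$, Theorem 2 gives $\liminf Q/N\ge\int(\Phi_\lambda-d/2)/\lambda\,d\Pi$ for every $\lambda>0$. Fatou's lemma finishes the proof. ∎

## V. The solvable cases

**Proof of Proposition 1.** Direct computation gives
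$$J(u)=\frac{u_1^2}{u_1a(1-a)+u_2b(1-b)},\qquad J^*=\frac{p_1}{a(1-a)},\qquad p_1=\frac b{a+b}.$$
Setting $u=p$ gives the first claim.

At $a=b$, write $u_1=(1+x)/2$. Then $\langle x\rangle=0$ and $\eta=(1+\langle x^2\rangle)/2$. Also
$$q(u)=\psi(x)-\psi\big((1-2a)x\big)=\sum_{k\ge1}\frac{1-(1-2a)^{2k}}{2k(2k-1)}\,x^{2k}.$$
This is convex and increasing in $x^2$. By Jensen's inequality, the cost is minimized by taking $x=\pm\sqrt{2\eta-1}$ with equal probabilities. ∎

**Proof of Proposition 2.** At the uniform chain, $q(u)=D(u\|\bar u)$, and $\Sigma(u)$ acts as $1/C$ on zero-sum vectors. The loss term is therefore
$$\tfrac{C-1}2\operatorname{tr}\big((C\langle uu^\top\rangle_\nu)^{-1}\big).$$
Averaging $\nu$ over permutations of the states preserves the cost and, by convexity, does not increase the loss.

For a symmetric $\nu$, the matrix $C\langle uu^\top\rangle$ has eigenvalue 1 on constants. On their orthogonal complement it has eigenvalue $\eta=(C\langle|u|^2\rangle-1)/(C-1)$. This gives the stated loss. It remains to minimize $\langle D(u\|\bar u)\rangle$ at fixed $\langle|u|^2\rangle$.

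For $C\ge3$, the global minimizers of $D(u\|\bar u)-\beta|u|^2/2$ are known [30]. Below a critical value $\beta_c$, the only one is $\bar u$. Above it, they are the permutations of $u_{x(\beta)}$. At $\beta_c$ both kinds occur. The function $x(\beta)$ increases continuously from $x(\beta_c)=x_c$ towards 1.

If a law supported on these minimizers has the required value of $\langle|u|^2\rangle$, then it is optimal, and every optimal law is supported on the same set. The permutations of $u_x$ give $\eta=x^2$, which settles $x_c^2\le\eta<1$. For $\eta<x_c^2$, mix the permutations of $u_{x_c}$, with total weight $\eta/x_c^2$, with $\bar u$. The case $\eta=1$ forces vertices. The resulting cost increases with $\eta$.

Finally, $u_{x_c}$ has largest entry $1-1/C$, and $D(u_{x_c}\|\bar u)=\frac{C-2}C\log(C-1)$. This gives the formula. The claim about posteriors also holds for nonsymmetric optimal laws, because their symmetrizations are optimal. ∎

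## VI. Proof of Theorem 3

**Necessity.** Let $E_k$ be the event that the output is $k$. Data processing gives
$$D(P_{T_k}\|P_{T_j})\ge P_{T_k}(E_k)\log\frac1{P_{T_j}(E_k)}-\log2 .$$
Apply Theorem 1(a) with $T=T_k$. The law $\nu$ does not depend on $j$. Divide by $N$ and pass to a subsequence along which $\nu$ converges. Since $q$ and $B$ are continuous, the limit is the required $\nu_k$.

**Sufficiency.** We may take each $\nu_k$ to be finitely supported. Run the circuit of Appendix III with reference chains $T_1,\dots,T_K$. Under $T_k$, the pilot selects $k$ with probability $1-o(1)$. Lemma 1, with $\delta=0$, gives $Q_{T_k}/N\to\langle q_{T_k}\rangle_{\nu_k}$.

Suppose the pilot selects $k$. For each $j\ne k$, let $f^j_z$ attain the maximum in (4) for $B_{T_k,T_j}(u_z)$. Define
$$\Lambda_j=\sum_{i=n_0+1}^{N-1}\Big[f^j_{z_i}(s_{i+1})-\log\sum_\tau(T_j)_{\tau s_i}e^{f^j_{z_i}(\tau)}\Big].$$
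Up to an error $O(L)$, this is a linear function of the task vector. Put $b_j=\langle B_{T_k,T_j}\rangle_{\nu_k}$. The decoder outputs $k$ if its computed value of $\Lambda_j$ is at least $Nb_j-N^{3/4}$ for every $j\ne k$. Otherwise it abstains.

Under $T_k$, we have $\Lambda_j=Nb_j+O(\sqrt N)$ in probability. All tests are thus passed with probability tending to 1.

Under $T_j$, the exponential of each summand has conditional mean 1. Hence $\mathbb E[e^{\Lambda_j}\mid\text{pilot}]=1$. By Markov's inequality, the probability of outputting $k$ is at most $e^{-Nb_j+o(N)}$. ∎

## VII. Proof of Theorem 4

### A. Two nearby chains

Suppose $\|T-T'\|\le\kappa$. For a posterior $u$, the matrix $\tilde T=T'+(T-T')u\mathbf 1^\top$ is stochastic and satisfies $\tilde Tu=Tu$. Apply the inequality $f\cdot t-\log\sum_\tau t'_\tau e^{f_\tau}\le D(t\|t')$ to each pair of columns of $\tilde T$ and $T'$. This gives
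$$B_{T,T'}(u)\le\sum_\mu u_\mu D(\tilde Te_\mu\|T'e_\mu)\le|(T-T')u|^2/\kappa .$$
Write $u=p+(u-p)$, and note that $(T-T')p=(\mathrm{Id}-T')(p-p')$. Pinsker's inequality and (6) give $\langle|u-p|^2\rangle_\nu\le c\langle q_T\rangle_\nu$. Theorem 1(a) now yields
$$D(P_T\|P_{T'})\le c\big(N|p-p'|^2+Q_T\|T-T'\|^2\big).\tag{11}$$

Suppose the right side is at most $\kappa^2/2$. Then $P_T$ and $P_{T'}$ are within $\kappa/2$ in total variation. On each event $s_N=\mu$, they therefore share mass at least $\kappa/2$.

Choose $\mu$ with $|(T-T')e_\mu|^2\ge\|T-T'\|^2/C$. By Pinsker's inequality, the losses of any prediction against the two columns sum to at least $|(T-T')e_\mu|^2/4$. Hence
$$\mathcal E_T+\mathcal E_{T'}\ge\frac{\kappa}{8C}\,\|T-T'\|^2.\tag{12}$$

We use the coordinates $(p,V)$, where $V=T\operatorname{diag}(p)-pp^\top$ has zero row and column sums. The two parts have dimensions $C-1$ and $(C-1)^2$. The map $T\mapsto(p,V)$ is smooth, with inverse $T=p\mathbf 1^\top+V\operatorname{diag}(p)^{-1}$. It is therefore bi-Lipschitz on $\mathcal T_\kappa$. Its image contains a cube around $(\bar u,0)$, and the prior density on the image is bounded above and below.

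### B. Lower bound

Assume $\omega>0$, and put $n=N^{\omega'}$ with $0<\omega'<\omega$. Fix a small constant $\epsilon$. Tile the cube by equal boxes, with sides of order $\epsilon/\sqrt N$ in the $p$ coordinates and $\epsilon/\sqrt n$ in the $V$ coordinates. The number of boxes is of order
$$N^{(C-1)/2}\,n^{(C-1)^2/2},$$
which is smaller than $K$ by a positive power of $N$.

Cut each box into thirds along one $V$ coordinate. By a Chernoff bound and a union bound, with probability $1-o(1)$ every outer third contains at least half its expected number of chains. Match chains in opposite outer thirds of the same box. This gives at least $\gamma K$ disjoint pairs, for a constant $\gamma>0$. Each pair satisfies
$$|p-p'|\le\frac{c\epsilon}{\sqrt N},\qquad\frac{\epsilon}{c\sqrt n}\le\|T-T'\|\le\frac{c\epsilon}{\sqrt n}.$$
If $\epsilon$ is small enough, (11) shows that (12) applies to every pair with $Q_T\le n$.

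Suppose $\mathbb E_{\mathcal S}Q\le\gamma n/4$. With probability at least $1/2$, we then have $Q\le\gamma n/2$. On that event at most $\gamma K/2$ chains have $Q_T>n$, because the average of $Q_T$ over $\mathcal S$ is at most $Q$.

So with probability $1/2-o(1)$, inequality (12) holds for at least $\gamma K/2$ pairs. It follows that $\mathbb E_{\mathcal S}\mathcal E$ is at least a constant times $1/n$. For large $N$ this exceeds $(\log N)^2/N$. Therefore $Q^*\ge\gamma N^{\omega'}/4$.

### C. Upper bound

The learner counts the first $\lfloor N/2\rfloor$ states to obtain frequencies $\hat p$. It then stores the following states verbatim.

At each checkpoint $t=2,4,8,\dots$ with $t\le N/2$, let $\hat R_t$ be the pair frequencies among the $t$ stored states. The learner lists the chains in $\mathcal S$ that satisfy
$$|p-\hat p|\le A\sqrt{\frac{\log N}N},\qquad\|T\operatorname{diag}(p)-\hat R_t\|\le A\sqrt{\frac{\log N}t}.$$
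It stops storing when the list has at most one member, or at the last checkpoint. It predicts with a listed chain, or with any chain of $\mathcal S$ if the list is empty.

For a large constant $A$, concentration puts the true chain on every list with probability at least $1-N^{-2}$. On this event the learner either identifies the chain or reaches a checkpoint $t>N/4$. The expected excess loss is thus $O(\log N/N)$.

On the same event, continuing beyond $t$ requires another chain of $\mathcal S$ close to the true one. It must be within $c\sqrt{\log N/N}$ in $p$ and within $c\sqrt{\log N/t}$ in $V$. The probability of this is at most
$$(\log N)^{c}\,K\,N^{-(C-1)/2}\,t^{-(C-1)^2/2}.$$
Since $(C-1)^2/2\ge2$, summing over checkpoints shows that the expected number of stored states is at most $N^{\omega+o(1)}$.

Each update increments a counter, appends a state, or does nothing. The time and the stored length determine which occurred. Every update is therefore invertible given $s_i$, and
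$$Q\le H(m_N)\le c\log N+(\log C)\,\mathbb E[\text{number of stored states}].$$
Averaging over $\mathcal S$ gives $Q^*\le N^{\omega+o(1)}$. ∎
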